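# Kernel Dimension Reduction Without Learning the Canonical Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based kernel dimension reduction is usually justified by showing that an estimated function approaches its target. In dimension $p$, when the dependence begins at polynomial degree $k$, this requires a sample size and a kernel rank of order $p^k$. We show that the central subspace can be recovered far below this barrier, while the estimated canonical function is asymptotically uncorrelated with the response. For spherical predictors and the Gaussian kernel, we derive a deterministic equivalent of the gradient matrix. Besides the learned signal, it contains an anisotropic term produced by overfitting. For Hermite links of degree $k$, the sample threshold for consistency is $p^{\min\{(2k+1)/3,\,5/2\}}$. For the Nyström algorithm with ample data, the rank threshold is $p^2$ for every $k\ge3$. Both exponents are sharp for these algorithms.

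**Keywords:** Canonical functions, Gradient outer product, Kernel dimension reduction, Nyström approximation, Phase transition, Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction seeks a matrix $B\in\mathbb R^{p\times d}$ such that a response $Y$ depends on a predictor $X\in\mathbb R^p$ only through $B^\top X$. Inverse regression extracts $B$ from moments (Li, 1991, 1992). Forward regression (Xia et al., 2002) and trace-based kernel dimension reduction (Fukumizu et al., 2009) optimize a nonconvex criterion. Kernel gradient methods avoid this optimization: they fit a function and take the principal directions of its gradients (Fukumizu and Leng, 2014). The same operation is the basic step of recursive feature machines (Radhakrishnan et al., 2024).

Tao and Feng (2017) apply this operation to kernel canonical functions. Their method, ccaKDR, uses a low-rank kernel approximation to scale linearly in the sample size. They study its error as a function of rank and sample size, attribute a failure to poorly approximated canonical functions, and screen tuning parameters by held-out canonical correlation. This raises a basic question: how much of the canonical function must be learned before its gradients reveal the subspace?

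The answer determines whether the method can work in high dimension. With $n\ll p^k$ samples or landmarks, a rotation-invariant kernel learns essentially nothing of degree $k$ or higher (Ghorbani et al., 2021). The closest result on gradients, due to Zhu et al. (2026), obtains subspace recovery once a low-degree component involving all relevant directions has been learned. For a link that begins at degree $k$, this still requires $n\gg p^k$.

We show that no component of the link needs to be learned. The part of the response that the kernel cannot predict enters the gradient matrix through its square, and this square carries the subspace. There are three results.

1. Theorem 1 determines the gradient matrix, with vanishing relative error in every direction, for a general conditional law of $Y$.
2. Theorem 2 gives the exact sample exponent for Hermite links. It stops growing at $5/2$.
3. Theorem 3 gives the exact rank exponent, which is $2$.

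Section 2 states these results and compares them with earlier work. Section 3 gives examples, and Section 4 concludes. The assumptions and proofs are in the appendices.

## 2. The gradient matrix in high dimension

### 2.1. Background

Throughout, $X$ is uniform on $\mathbb S=\{x\in\mathbb R^p:|x|^2=p\}$, and $Y$ is real. We assume $Y\perp\!\!\!\perp X\mid Z$, where $Z=B^\top X$ and $B^\top B=I_d$. The dimension $d$ is fixed and $p\to\infty$. The kernel is

$$\kappa(x,x')=\exp\{-\omega|x-x'|^2/(2p)\},$$

with $\omega>0$ fixed, as under the median bandwidth rule.

**Canonical functions.** We use the linear kernel on $Y$. For binary $Y$, every kernel that separates the two values gives the same canonical function. With the penalty of Fukumizu et al. (2007), the empirical canonical function is proportional to

$$\hat f=\sum_{j=1}^n\xi_j\kappa(\cdot,x_j),\qquad (K+\epsilon I)\xi+\theta_0\mathbf 1=y,\qquad \mathbf 1^\top\xi=0,\tag{1}$$

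where $K$ is the kernel matrix. This is kernel ridge regression with an intercept $\theta_0$. Tao and Feng regularize slightly differently, and the two versions coincide at $\epsilon=0$, which we allow.

The estimate $\hat B$ consists of the $d$ leading eigenvectors of

$$\hat M=\frac1n\sum_{i=1}^n\nabla\hat f(x_i)\nabla\hat f(x_i)^\top .\tag{2}$$

We call $\hat B$ *consistent* if $\|\hat B\hat B^\top-BB^\top\|\to0$ in probability. We say that it *fails* if this norm exceeds a positive constant with probability tending to one.

**Spherical harmonics.** Let $H_m$ be the space of homogeneous harmonic polynomials of degree $m$, with the $L^2(\mathbb S)$ norm. Its dimension is $N_m=(p^m/m!)(1+O(1/p))$. The kernel acts on $H_m$ by the scalar

$$\lambda_m=e^{-\omega}\sum_{i\ge0}\frac{(\omega/2)^{m+2i}\,\Gamma(p/2)}{i!\,\Gamma(p/2+m+i)}.$$

Hence $\lambda_m=e^{-\omega}(\omega/p)^m(1+O(1/p))$ for fixed $m$, and $\lambda_{m+1}\le(\omega/p)\lambda_m$ for all $m$.

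Let $f_m$ be the projection of $\mathbb E[Y\mid X]$ on $H_m$. By symmetry, $f_m(X)=F_m(Z)$ for a polynomial $F_m$. We write

$$\Gamma_m=\mathbb E\big[\nabla F_m(Z)\nabla F_m(Z)^\top\big].$$

### 2.2. Main results

Let $n=\lfloor p^a\rfloor$, where $a>1$ is not an integer, and let $\ell=\lfloor a\rfloor$. The kernel learns the degrees up to $\ell$. Define the unlearned part of the response and its moments by

$$e=Y-\sum_{m\le\ell}f_m(X),\qquad \sigma^2=\mathbb Ee^2,\qquad \Lambda=\mathbb E\big[e^2(ZZ^\top-I_d)\big].$$

Also put

$$\tau_0=\epsilon+\sum_{m>\ell}\lambda_mN_m,\qquad \gamma_m=\frac{n\lambda_m}{n\lambda_m+\tau_0},\qquad v=\frac1n\sum_{m=1}^{\ell+1}\gamma_m^2\,mN_m .$$

Intuitively, $\xi_j\approx e_j/\tau_0$, and the gradient of the $j$-th kernel section points mainly along $x_j$. So $\hat M$ should contain a multiple of $\sum_je_j^2x_jx_j^\top$. The next theorem confirms this.

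**Theorem 1.** *Assume (i)–(iv) of Appendix A, $a>5/2$ and $\liminf\sigma^2>0$. Put*

$$\bar M=B\Big(\sum_{m=1}^{\ell+1}\gamma_m^2\Gamma_m\Big)B^\top+\frac vp\big(\sigma^2I_p+B\Lambda B^\top\big).\tag{3}$$

*There is $\delta=\delta(a)>0$ such that, with probability tending to one,*

$$(1-p^{-\delta})\bar M\preceq\hat M\preceq(1+p^{-\delta})\bar M .$$

The first term of (3) is the learned signal. The second comes from the estimation error. It creates a flat bulk of eigenvalues, and every outlier of $\bar M$ from that bulk has its eigenvector in $\operatorname{Span}(B)$.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) If $\Lambda+C\sum_{m\le\ell}\Gamma_m\succeq cI_d$ for some constants $C,c>0$, then $\hat B$ is consistent.*

*(b) Suppose that $\Gamma_m=O(p^{-2})$ for $m\le\ell+1$ and that $\Lambda^{-1}$ is bounded. Then the $d$ eigenvectors of $\hat M$ whose eigenvalues are farthest from the median eigenvalue are consistent.*

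For the standard hard family of links, the threshold can be located exactly.

**Theorem 2.** *Assume (i)–(iv). Let $Y=F(Z)+\eta$, where $\eta$ is centered and independent of $X$, and $F$ is a fixed linear combination of Hermite polynomials of total degree exactly $k\ge1$. Suppose that the gradients of $F$ span $\mathbb R^d$. Put*

$$a_k=\min\Big\{\frac{2k+1}3,\ \frac52\Big\}.$$

*(a) If $a>a_k$, then $\hat B$ is consistent.*

*(b) If $a<a_k$, then $\hat B$ fails.*

*(c) If $a<k$, then the out-of-sample correlation between $\hat f(X)$ and $Y$ tends to zero in probability.*

| Degree $k$ | 1 | 2 | 3 | $k\ge4$ |
|---|---|---|---|---|
| Sample exponent for the function | 1 | 2 | 3 | $k$ |
| Sample exponent for the subspace | 1 | 5/3 | 7/3 | 5/2 |

The exponent $5/2$ comes from a competition between two kinds of error. For $p^2\ll n\ll p^3$, the linear and quadratic parts of the estimation error contribute a random matrix of size $p/n$ to $\hat M$. The cubic part contributes an almost deterministic matrix of size $n/p^4$. These sizes cross at $n=p^{5/2}$.

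### 2.3. Low-rank computation

If $Y=\pm1$ has no components of degree at most $\ell$, then $e^2=1$ and $\Lambda=0$. A related effect still operates in the low-rank algorithm.

Use the first $r$ sample points as Nyström landmarks. The canonical function is now proportional to the minimizer of

$$\widehat{\operatorname{Var}}\big(Y-f(X)\big)+\epsilon\|f\|_{\mathcal H}^2\quad\text{over}\quad f=\sum_{j\le r}\xi_j\kappa(\cdot,x_j),\quad \mathbf 1^\top\xi=0.\tag{4}$$

Here $\|\cdot\|_{\mathcal H}$ is the reproducing kernel norm. The variance in (4) and the matrix (2) use all $n$ observations.

**Theorem 3.** *Assume (i)–(iii). Let $k\ge3$, $f_1=\dots=f_{k-1}=0$ and $\Gamma_k\succeq cI_d$ with $c>0$. Let $r=\lfloor p^a\rfloor$, where $1<a<k$ is not an integer, and let $0\le\epsilon\le p^{-k}$. There is a constant $C_k$ such that the following hold when $n\ge p^{C_k}$.*

*(a) If $a>2$, then $\hat B$ is consistent. Up to a scalar factor, $\hat M$ lies between $1-o_P(1)$ and $1+o_P(1)$ times*

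$$\|f_k\|^2I_p+\Big(2+\mathbf 1\{a>k-1\}\frac{rp}{kN_k}\Big)B\Gamma_kB^\top .$$

*(b) If $a<2$, then $\hat B$ fails.*

*(c) The largest population correlation between $Y$ and any function in the Nyström space tends to zero in probability.*

Thus rank slightly above $p^2$ reproduces the gradient matrix $\Gamma_k$ of a function that the Nyström space cannot represent, up to scaling and a multiple of the identity.

### 2.4. Further discussion

**Complexity.** A direct solution of (1) costs $O(n^3)$. Under Theorem 2, the subspace can therefore be recovered in $O(p^{7.5+\delta})$ operations for every $k$ and every $\delta>0$. Solving (1) at a sample size that learns the function costs order $p^{3k}$. Under Theorem 3, the $O(r^2)$ cost per observation falls from order $p^{2k}$ to $p^{4+\delta}$.

**Loss function.** When $a<k$, the held-out canonical correlation tends to zero on both sides of each threshold. A negligible value therefore does not show that the subspace is poorly estimated. Theorem 1 suggests also inspecting both ends of the spectrum of $\hat M$.

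### 2.5. Comparison with related results

**Kernel regression.** Splitting a kernel matrix into a polynomial part and an effective ridge follows Ghorbani et al. (2021) and Mei et al. (2022). Parts (c) of Theorems 2 and 3 are versions of their lower bounds. The scalar variance level $p^\ell/n+n/p^{\ell+1}$ appears in Liang et al. (2020). What is new here is the directional structure of that variance, at a scale smaller by a factor $p$.

**Gradient and low-rank methods.** The recovery mechanism of Zhu et al. (2026) corresponds to the first term of (3). The second term removes the dependence of the exponent on $k$. The rank bounds of Bach (2013) and Rudi et al. (2015) preserve prediction accuracy. Theorem 3 shows that the subspace can need a much smaller rank.

**Transformed responses.** The matrix $\Lambda$ is a principal Hessian matrix (Li, 1992) of the squared residual; see also Yin and Cook (2002). Transforming the response can lower the complexity of an index model (Chen and Meka, 2020; Damian et al., 2024), and reusing data in gradient descent does so implicitly (Dandi et al., 2024; Lee et al., 2024).

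We show that a single kernel fit followed by (2) also does so. For $k\ge6$ it beats the exponent $k/2$ associated with correlational queries (Damian et al., 2022), which is possible because $\hat M$ is quadratic in the responses. Our thresholds concern (1), (2) and (4). Methods that estimate $\Lambda$ directly can use fewer samples.

## 3. Examples

The following are consequences of the theorems, not simulations. In each, $\eta$ is standard normal and independent of $X$.

**(a) A pure interaction.** Let $Y=Z_1Z_2\cdots Z_k+\eta$ with $k\ge4$. Then $\sigma^2\to2$ and $\Lambda\to2I_k$ when $a<k$. For $5/2<a<k-1$, the matrix $\hat M$ has $k$ outliers at twice the bulk level, and they identify the central subspace.

**(b) Mixed degrees.** Let $Y=Z_1+Z_2Z_3+\mathrm{He}_{10}(Z_4)+\eta$. By Corollary 1(a), all four directions are recovered when $a>5/2$. The fourth enters the learned polynomial only when $a>10$.

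**(c) No mean signal.** Let $Y=Z_1^4\eta$, a spherical version of the third synthetic model of Tao and Feng. Here $\mathbb E[Y\mid X]=0$, while $\sigma^2\to105$ and $\Lambda\to840$. For $a>5/2$, the relevant direction is an outlier at nine times the bulk. For $Y=\exp(-Z_1^2)\eta$, it is instead the *last* eigenvector, at one fifth of the bulk.

**(d) Classification.** Let $Y=\operatorname{sign}\operatorname{Re}(Z_1+\mathrm iZ_2)^k$ with $k\ge3$. Its angular frequencies are odd multiples of $k$. So $f_m=0$ for $m<k$, and $\Gamma_k$ tends to a positive multiple of $I_2$. By Theorem 3, the rank threshold is $p^2$, however many sectors there are.

## 4. Conclusion

A kernel gradient method can recover the central subspace without learning the function it differentiates. Its estimation error has a deterministic directional structure, and this structure gives sample and rank exponents that stay bounded as the degree grows.

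The results are asymptotic, and the flat bulk relies on spherical predictors. We have not treated integer exponents, anisotropic designs, or a response score chosen from the data. When the conditions of Corollary 1 fail, formula (3) still holds, but some relevant directions may remain in the bulk.

## Appendix A. Assumptions

(i) The observations are i.i.d., $X$ is uniform on $\mathbb S$, $d$ is fixed and $p\to\infty$.

(ii) $Y\perp\!\!\!\perp X\mid Z$, and every moment of $Y$ is bounded uniformly in $p$. The conditional law may depend on $p$.

(iii) The kernel is that of Section 2.1, with $\omega$ fixed.

(iv) $n=\lfloor p^a\rfloor$ for a fixed non-integer $a>1$, and $\epsilon\ge0$ is bounded.

## Appendix B. Preliminary lemmas

We use $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for the Euclidean norm. Constants do not depend on $p$. Inequalities between random quantities hold with probability tending to one. We write $U\prec V$, or $U=O_\prec(V)$, if $\mathbb P(\|U\|>p^\delta V)\to0$ for every $\delta>0$. Put

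$$\nu=\frac{p^\ell}n+\frac n{p^{\ell+1}}.$$

Then $p^{-1/2}\le\nu\le p^{-c}$ for large $p$. In particular, $1/p\le\nu/\sqrt p$.

A *label* is a function of $(Z,Y)$ with every moment bounded uniformly in $p$. For $h\in H_m$ and $q\ge2$, hypercontractivity gives $\|h\|_{L^q}\le(q-1)^{m/2}\|h\|$ (Beckner, 1992). So all $L^q$ norms of a polynomial of bounded degree are comparable. In particular, $\mathbb E[g^2h^2]\le C\|h\|^2$ for a label $g$ and such a polynomial $h$.

For independent centered $d_1\times d_2$ matrices $S_j$, with $D=\log(d_1+d_2)$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_jS_j\Big\|^2\le CD\max\Big\{\Big\|\sum_j\mathbb ES_j^*S_j\Big\|,\Big\|\sum_j\mathbb ES_jS_j^*\Big\|\Big\}+CD^2\,\mathbb E\max_j\|S_j\|^2.\tag{B.1}$$

Let $P_j$ be i.i.d. positive semidefinite matrices of polynomial size, and suppose that $\|P_j\|/R$ has bounded moments. Truncation in (B.1) gives

$$\Big\|\sum_j(P_j-\mathbb EP_j)\Big\|\prec\sqrt{nR\|\mathbb EP_1\|}+R.\tag{B.2}$$

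Let $\phi_m(x)\in H_m$ represent evaluation at $x$. It is isotropic, and $\|\phi_m(x)\|^2=N_m$. Let $\Phi_m:H_m\to\mathbb R^n$ be evaluation at the sample. Then $K=\sum_m\lambda_m\Phi_m\Phi_m^*$. Put $L=[\Phi_0,\dots,\Phi_\ell]$.

Choose coordinates $x=(z,w)$ with $z=B^\top x$. Write $w=\varrho u$, where $\varrho=(1-|z|^2/p)^{1/2}$. The point $u$ is uniform on $\mathbb S\cap\operatorname{Span}(B)^\perp$ and independent of $(Z,Y)$.

Let $H_m^\circ\subset H_m$ consist of the polynomials in $w$ alone. Its orthogonal complement $H_m^z$ has dimension $O(p^{m-1})$, and contains $f_m$ when $m\ge1$. Let $\psi_m(x)$ be the projection of $\phi_m(x)$ on $H_m^z$. By hypercontractivity, $\|\psi_m(X)\|^2/p^{m-1}$ has bounded moments.

Let $\Psi_m$ be the restriction of $\Phi_m$ to $H_m^z$. Let $\Phi_m^\circ$ evaluate $H_m^\circ$ at $u_1,\dots,u_n$, and put $L^\circ=[\Phi_0^\circ,\dots,\Phi_\ell^\circ]$. By homogeneity,

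$$\Phi_m|_{H_m^\circ}=\operatorname{diag}(\varrho_j^m)\,\Phi_m^\circ,\qquad \max_j|\varrho_j^m-1|\prec1/p.\tag{B.3}$$

**Lemma 1.** *(a) $[L,\Psi_{\ell+1}]^*[L,\Psi_{\ell+1}]=n(I+O_\prec(\sqrt\nu))$, and $\|\Psi_{\ell+2}\|^2\prec p^{\ell+1}$.*

*(b) For fixed $m>\ell$, $\Phi_m\Phi_m^*/N_m=I+O_\prec(\sqrt{n/p^m})$.*

*(c) If $\mu_m\ge0$ and $\sum_{m>\ell}\mu_mN_m\le C$, then $\sum_{m\ge\ell+3}\mu_m(\Phi_m\Phi_m^*-N_mI)=O_\prec(1/p)$.*

*Proof.* Part (a) is (B.2).

For (b), we use Vershynin (2012, Theorem 5.62). For $n\le N$ independent isotropic vectors $A_j\in\mathbb R^N$ of norm $\sqrt N$, it bounds the expected distance of the normalized Gram matrix from $I$ by $C\sqrt{\mathfrak m\log n/N}$. Here $\mathfrak m=N^{-1}\mathbb E\max_j\sum_{i\ne j}\langle A_i,A_j\rangle^2$. In our case, hypercontractivity gives $\mathfrak m\prec n$.

For (c), use (b) when $m<2\ell+4$. For larger $m$, use $\mathbb E\|\Phi_m\Phi_m^*/N_m-I\|_F\le n/\sqrt{N_m}\le C/p$. ∎

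For $h\in H_m$, define $\mathcal Dh:\mathbb R^p\to H_{m-1}$ by $(\mathcal Dh)t=\partial_th$. Let $\Pi_m$ be the projection on $H_m$. Two standard identities are

$$\|\mathcal Dh\|_F^2=\frac{m(p+2m-2)}p\|h\|^2,\qquad \Pi_{m-1}\big(\langle t,\cdot\rangle h\big)=\frac p{p+2m-2}\,\partial_th.\tag{B.4}$$

For a positive operator $V=\sum_sh_s\otimes h_s$ on $H_m$, put

$$[\![V]\!]=\max\Big\{\Big\|\sum_s(\mathcal Dh_s)^*\mathcal Dh_s\Big\|,\ \Big\|\sum_s\mathcal Dh_s(\mathcal Dh_s)^*\Big\|\Big\}.$$

Both sums are positive linear functions of $V$, so $[\![\cdot]\!]$ is well defined and monotone. For $V=I$, the first sum is scalar by rotation invariance and has trace $O(p^m)$. The second equals $\sum_{i\le p}\partial_i\partial_i^*$. Hence

$$[\![I]\!]\le C(p^{m-1}+p).\tag{B.5}$$

For a label $g$, let $T_m[g]=n^{-1}\sum_jg_j\phi_m(x_j)-\mathbb E[g\phi_m(X)]$.

**Lemma 2.** *Fix $m\ge1$.*

*(a) $\|\mathcal DT_m[g]\|^2\prec(p^{m-1}+p)/n$.*

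*(b) If $P$ is a deterministic projection of rank at most $p$, then $\|P\,\mathcal DT_m[g]\|^2\prec p/n$.*

*(c) If $m\ge3$ and $n\ge p^2$, then*

$$(\mathcal DT_m[g])^*\mathcal DT_m[g]=\frac{mN_m}{np}\Big(\mathbb E[g^2XX^\top]+O_\prec(p^{-1/2})\Big).$$

*Proof.* Write $n\mathcal DT_m[g]=\sum_jS_j$ with $S_j$ i.i.d. and centered. The covariance of $g\phi_m(X)$ is at most $CI$, and $\|S_j\|^2/p^m$ has bounded moments. So (a) follows from (B.1), (B.5) and $n\ge p$.

For (b), both variance terms of $PS_j$ are $O(p)$, because $\|P\partial_t\|_F^2\le Cp$ for unit $t$. The polynomial $\|P\mathcal D\phi_m(x)\|_F^2$ has mean $O(p^2)$, which controls the last term of (B.1). These arguments also give the corresponding mean-square bounds for every partial sum $J_{\mathcal I}=\sum_{j\in\mathcal I}S_j$.

For (c), write $\sum_{i\ne j}S_i^*S_j=4\,\mathbb E_{\mathcal I}J_{\mathcal I}^*J_{\mathcal I^c}$, where $\mathcal I$ is a uniform random subset. Condition on $J_{\mathcal I}$, and apply (b) to the projection on its range. This gives

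$$\Big\|\sum_{i\ne j}S_i^*S_j\Big\|\prec\sqrt{np^{m-1}}\sqrt{np}\le np^{m-1}p^{-1/2}.$$

By (B.2), $\sum_jS_j^*S_j$ is within $O_\prec(np^{m-1}\sqrt{p/n})$ of its mean.

It remains to compute that mean. Take $t=x/\sqrt p$. By symmetry, $\partial_t\phi_m(x)$ is a multiple of $\phi_{m-1}(x)$. Its value at $x$ is $mN_m/\sqrt p$, so its squared norm is

$$\frac{m^2N_m^2}{pN_{m-1}}=mN_m(1+O(1/p)).$$

By (B.4), the directions orthogonal to $x$ together contribute $O(N_m/p)$, and by symmetry they contribute equally. Therefore

$$(\mathcal D\phi_m(x))^*\mathcal D\phi_m(x)=\frac{mN_m}p\big((1+O(1/p))xx^\top+O(1/p)I\big).$$

Multiply by $g^2$ and take expectations. Centering changes the result by $O(1)$. ∎

**Lemma 3.** *Fix $m\ge1$, and let $h\in H_m^z$ have norm one. Then $\|\mathbb E[h\mid u]\|\le C/p$. For a label $g$, $\operatorname{Var}(\mathbb E[gh\mid u])\le C$. This variance is at most $C/p^2$ if $g$ is orthogonal to all polynomials of degree below $m$.*

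*Proof.* Expand $h$ in harmonics of $w$ and substitute $|w|^2=p-|z|^2$. This gives

$$h=\sum_{i\le m}\sum_sP_{is}(z)\,\varrho^i\,q_{is}(u),\qquad \deg P_{is}\le m-i,$$

where the $q_{is}$ are orthonormal harmonics of degree $i$ in $u$. Since $\varrho^i=1+O(1/p)$ in every $L^q$, we have $\sum\|P_{is}\|^2\le C$.

Orthogonality of $h$ to $H_i^\circ$ gives $\mathbb E[P_{is}\varrho^{2i}]=0$. Hence $|\mathbb E[P_{is}\varrho^i]|\le C\|P_{is}\|/p$, which proves the first claim.

The variance equals $\sum_{i\ge1,s}(\mathbb E[gP_{is}\varrho^i])^2$. Each expectation is $\mathbb E[gP_{is}]+O(\|P_{is}\|/p)$, and $\deg P_{is}<m$ when $i\ge1$. ∎

## Appendix C. The coefficients of the fitted function

The following proposition allows general eigenvalues, so that it covers both (1) and (4). Write $\mathbf X$ for the $n\times p$ data matrix and $\circ$ for the entrywise product.

**Proposition 1.** *Assume (i), (ii) and (iv). Let $\mu_m\ge0$, with $\mu_m\ge cp^{-m}$ for $1\le m\le\ell+1$ and $\tau_0=\epsilon+\sum_{m>\ell}\mu_mN_m\le C$. Let*

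$$\Big(\sum_{m\ge1}\mu_m\Phi_m\Phi_m^*+\epsilon I\Big)\xi+\theta_0\mathbf 1=y,\qquad \mathbf 1^\top\xi=0,\qquad \theta_m=\mu_m\Phi_m^*\xi\quad(m\ge1).$$

*There is $\tau=\tau_0+O_\prec(\sqrt\nu)$ such that, with $\tilde\gamma_m=n\mu_m/(n\mu_m+\tau)$,*

$$\big\|\mathcal D\big(\theta_m-\tilde\gamma_m(f_m+T_m[e])\big)\big\|\prec\begin{cases}\nu/\sqrt p+\sqrt{\nu p/n},&1\le m\le\ell,\\[2pt] \sqrt{\nu n/p^{\ell+2}},&m=\ell+1.\end{cases}\tag{C.1}$$

*Moreover $|\xi|\prec\sqrt n$, $\|\theta_m\|\prec1$ for $m\le\ell+1$, and $\sup_{|t|=1}|\xi\circ\mathbf Xt|\prec\sqrt n$.*

*Proof.* We compare the system with one built from the $u_j$ alone, whose matrices are independent of the responses. We may assume $\mathbb EY=0$. Note that $\tau_0\asymp1$ and $\mu_{\ell+1}\asymp p^{-\ell-1}$.

**Step 1: stability.** Put

$$A=\epsilon I+\sum_{m>\ell}\mu_m\Phi_m\Phi_m^*,\qquad Q=\operatorname{diag}(0,\mu_1^{-1}I,\dots,\mu_\ell^{-1}I).$$

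Then $A=\tau_0I+O_\prec(\sqrt\nu)$ by Lemma 1, and $\|Q\|\le Cn\nu$. With $\theta=(\theta_0,\dots,\theta_\ell)$, our equations are the case $(b_1,b_2)=(y,0)$ of

$$A\xi+L\theta=b_1,\qquad L^*\xi-Q\theta=b_2.\tag{C.2}$$

Eliminating $\xi$ gives $(L^*A^{-1}L+Q)\theta=L^*A^{-1}b_1-b_2$. Let $\beta=|b_1|/\sqrt n+\|b_2\|/n$. Lemma 1(a) yields, uniformly in $(b_1,b_2)$,

$$\theta=\frac{L^*b_1-\tau_0b_2}n+O_\prec(\sqrt\nu)\,\beta,\qquad \frac{|\xi|}{\sqrt n}+\|\theta\|\le C\beta.\tag{C.3}$$

Together with Lemma 1(b), this proves the bounds on $|\xi|$ and $\|\theta_m\|$.

**Step 2: the comparison system.** Let

$$A^\circ=\Big(\epsilon+\sum_{m\ge\ell+3}\mu_mN_m\Big)I+\sum_{m=\ell+1}^{\ell+2}\mu_m\Phi_m^\circ\Phi_m^{\circ*}.$$

By Lemma 1 and (B.3),

$$A=A^\circ+\mu_{\ell+1}\Psi_{\ell+1}\Psi_{\ell+1}^*+O_\prec(1/p).\tag{C.4}$$

The middle term has norm $O(\nu)$. So (C.3) also holds for the system with $A^\circ$, $L^\circ$ and the restriction of $Q$.

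Write the solution of that system for $b_2=0$ as $(Rb_1,Sb_1)$. The maps $R$ and $S$ depend only on $\mathcal U=(u_1,\dots,u_n)$. On a $\mathcal U$-measurable event of probability tending to one, they exist and satisfy $\|R\|\le C$ and $\|S\|\le C/\sqrt n$. Also

$$R=(A^\circ)^{-1}(I-L^\circ S),\qquad \|S-L^{\circ*}/n\|\prec\sqrt{\nu/n}.$$

Define $\tau=n/\operatorname{tr}R$ and $\Omega=\tau R-I$. The matrix $L^\circ S$ has bounded norm and rank $O(p^\ell)$. Hence $\tau=\tau_0+O_\prec(\sqrt\nu)$, and

$$\operatorname{tr}\Omega=0,\qquad \Omega=\Omega_1-L^\circ S,\qquad \|\Omega_1\|\prec\sqrt\nu,\qquad \|\Omega\|_F^2\prec n\nu.\tag{C.5}$$

Put

$$\tilde e_j=y_j-\sum_{i=1}^{\ell+1}\tilde\gamma_if_i(x_j),\qquad \xi^\circ=R\tilde e,\qquad \theta^\circ=S\tilde e.$$

Given $\mathcal U$, the pairs $(z_j,\tilde e_j)$ are i.i.d., and $\tilde e_j$ is centered with bounded moments. Write

$$\tilde T_m=T_m[Y]-\sum_{i=1}^{\ell+1}\tilde\gamma_iT_m[f_i]=\frac1n\Phi_m^*\tilde e-(1-\tilde\gamma_m)f_m .$$

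Let $\tilde T_m^z$ be its component in $H_m^z$. Applying a second-moment bound to each term gives $\|\tilde T_m^z\|\prec\sqrt{p^{m-1}/n}$.

**Step 3: decoupling.** We claim that, for $1\le m\le\ell+1$,

$$\|\Psi_m^*\Omega\tilde e\|^2\prec n\nu\,(p^{m-1}+n/p^2).\tag{C.6}$$

Put $\psi_i=\psi_m(x_i)$, $\bar\psi_i=\mathbb E[\psi_i\mid\mathcal U]$ and $\chi_i=\mathbb E[\tilde e_i\psi_i\mid\mathcal U]$. The vector $\Psi_m^*\Omega\tilde e$ equals

$$\sum_{i,j}\Omega_{ij}\bar\psi_i\tilde e_j+\sum_{i\ne j}\Omega_{ij}(\psi_i-\bar\psi_i)\tilde e_j+\sum_i\Omega_{ii}\big((\psi_i-\bar\psi_i)\tilde e_i-\chi_i\big)+\sum_i\Omega_{ii}\chi_i .$$

The first sum has conditional second moment at most $C\|\Omega\|_F^2\|\sum_i\bar\psi_i\otimes\bar\psi_i\|$. By Lemma 3 and (B.2), the last norm is $O_\prec(n/p^2+p^{m-1})$.

In the second sum, terms with different unordered index pairs are conditionally orthogonal. The third sum has conditionally independent centered terms. Both have conditional second moment $O_\prec(\|\Omega\|_F^2p^{m-1})$.

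In the fourth sum, $\operatorname{tr}\Omega=0$ allows us to replace $\chi_i$ by $\chi_i'=\chi_i-(1-\tilde\gamma_m)f_m$. Decompose

$$\tilde e=\Big(Y-\sum_{s\le\ell+1}f_s\Big)+\sum_{s=1}^{\ell+1}(1-\tilde\gamma_s)f_s,$$

and apply Lemma 3 and (B.2) to each fixed label on the right. All of them are orthogonal to degrees below $m$, except the $f_s$ with $s<m$. For those, $1-\tilde\gamma_s\le Cp^{m-1}/n$. Since $p^{m-1}\le n$, we obtain

$$\Big\|\sum_i\chi_i'\otimes\chi_i'\Big\|\prec n/p^2+p^{m-1}.$$

The squared norm of the fourth sum is at most $\|\Omega\|_F^2$ times this quantity. Now (C.5) proves (C.6).

**Step 4: the residual.** Let $\Delta_m=\Psi_m^*\xi^\circ-\tilde\gamma_mf_m/\mu_m$. Since $\tilde\gamma_m/\mu_m=n(1-\tilde\gamma_m)/\tau$,

$$\tau\Delta_m=n\tilde T_m^z+\Psi_m^*\Omega\tilde e.\tag{C.7}$$

Consider the pair formed by $\xi-\xi^\circ$ and $\theta-\theta^\circ-(\tilde\gamma_mf_m)_{1\le m\le\ell}$. By (B.3) and (C.4), it solves (C.2) with

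$$b_1=-\mu_{\ell+1}\Psi_{\ell+1}\Delta_{\ell+1}+O_\prec(\sqrt n/p),\qquad b_2=-(\Delta_m)_{1\le m\le\ell}+O_\prec(n/p).$$

Equations (C.6) and (C.7) give $\beta\prec\sqrt{\nu/p}$. Lemma 1(a) gives $\|L^*\Psi_{\ell+1}\|\prec n\sqrt\nu$, and hence $\|L^*b_1\|/n\prec\nu/\sqrt p$. Therefore (C.3) yields

$$|\xi-\xi^\circ|\prec\sqrt{n\nu/p},\qquad \theta_m=\tilde\gamma_mf_m+\theta_m^\circ+\tilde T_m^z+O_\prec(\nu/\sqrt p)\quad(1\le m\le\ell).\tag{C.8}$$

For the top degree, use $\mu_{\ell+1}\|\Phi_{\ell+1}\|\le Cp^{-(\ell+1)/2}$ together with (B.3) and (C.6)–(C.8). This gives

$$\theta_{\ell+1}=\tilde\gamma_{\ell+1}f_{\ell+1}+\frac{n\mu_{\ell+1}}\tau\tilde T_{\ell+1}+\frac{\mu_{\ell+1}}\tau\Phi_{\ell+1}^{\circ*}\Omega\tilde e+O_\prec\big(\sqrt{\nu n/p^{\ell+2}}\big).\tag{C.9}$$

Given $\mathcal U$, each coordinate of $\xi^\circ=R\tilde e$ has bounded moments, because $\|R\|\le C$. Thus $\max_j|\xi_j^\circ|\prec1$. Since $\|\mathbf X\|\le C\sqrt n$,

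$$\sup_{|t|=1}|\xi\circ\mathbf Xt|\le\max_j|\xi_j^\circ|\,\|\mathbf X\|+\sqrt p\,|\xi-\xi^\circ|\prec\sqrt n .$$

**Step 5: the errors in the irrelevant coordinates.** If $V:\mathbb R^n\to H_m$ depends only on $\mathcal U$, then (B.1), applied conditionally, gives

$$\|\mathcal D(V\tilde e)\|^2\prec[\![VV^*]\!].\tag{C.10}$$

For $m\le\ell$, take $V$ to be the degree-$m$ block of $S-L^{\circ*}/n$. By (B.5),

$$\|\mathcal D(\theta_m^\circ-\Phi_m^{\circ*}\tilde e/n)\|^2\prec\nu(p^{m-1}+p)/n\le\nu^2/p+\nu p/n .$$

By (B.3), $\Phi_m^{\circ*}\tilde e/n+\tilde T_m^z=\tilde T_m+O_\prec(1/p)$.

For the top degree, abbreviate $\Phi^\circ=\Phi_{\ell+1}^\circ$, and let $\phi^\circ(u_j)$ represent its $j$-th row. These vectors have second-moment operator at most $2I$ and squared norm at most $N_{\ell+1}$. So (B.2) and (B.5) give $[\![\Phi^{\circ*}\Phi^\circ]\!]\prec np^\ell$. We also have

$$[\![\Phi^{\circ*}L^\circ L^{\circ*}\Phi^\circ]\!]\prec np^{2\ell}.\tag{C.11}$$

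To see this, let $l_j$ be the $j$-th row of $L^\circ$, so that $|l_j|^2\le Cp^\ell$. The two quantities defining the left side of (C.11) are the squared norms of

$$\sum_jl_j\otimes\mathcal D\phi^\circ(u_j)\qquad\text{and}\qquad\sum_jl_j^\top\otimes\mathcal D\phi^\circ(u_j).$$

The summands are centered, because harmonics of different degrees in $u$ are orthogonal. Their variance terms are at most $Cp^\ell[\![I]\!]\le Cp^{2\ell}$, and their squared norms are at most $Cp^{2\ell+1}$. So (B.1) proves (C.11).

Apply (C.10) to $V=\Phi^{\circ*}\Omega_1$ and to $V=\Phi^{\circ*}L^\circ S$. By monotonicity of $[\![\cdot]\!]$,

$$\|\mathcal D(\Phi^{\circ*}\Omega\tilde e)\|^2\prec\nu np^\ell+p^{2\ell}\le2\nu np^\ell .$$

Thus the third term of (C.9) is within the error allowed by (C.1).

Finally, $\tilde e-e$ is a combination of $f_1,\dots,f_{\ell+1}$ with coefficients $O(\nu)$. Also $\tilde\gamma_m=1+O(\nu)$ for $m\le\ell$, and $n\mu_{\ell+1}/\tau=\tilde\gamma_{\ell+1}(1+O(\nu))$. By Lemma 2(a), these replacements in (C.8) and (C.9) stay within the errors of (C.1). ∎

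## Appendix D. Proof of Theorem 1 and Corollary 1

We first pass from coefficients to gradients. Let $\hat f=\sum_j\xi_j\kappa(\cdot,x_j)$, with harmonic components $\hat f_m=\lambda_m\Phi_m^*\xi$. For a unit vector $t$,

$$\langle t,\nabla\hat f(x)\rangle=\frac\omega p\sum_j\xi_j\langle t,x_j\rangle\kappa(x,x_j)-\frac\omega p\langle t,x\rangle\hat f(x).\tag{D.1}$$

Multiplication by $\langle t,\cdot\rangle$ changes the harmonic degree by one. So the degree-$m$ component of the first term is

$$\frac{\omega\lambda_m}p\,\Pi_m\Big(\langle t,\cdot\rangle\Big(\frac{\hat f_{m+1}}{\lambda_{m+1}}+\frac{\hat f_{m-1}}{\lambda_{m-1}}\Big)\Big),$$

with the last summand absent when $m=0$. Let $G_t$ be the sum of these components over $m\le\ell$. By (B.4) and the asymptotics of $\lambda_m$,

$$\Big\|G_t-\sum_{m=1}^{\ell+1}\partial_t\hat f_m\Big\|\le\frac Cp\sum_{m\le\ell+1}\|\hat f_m\|.\tag{D.2}$$

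Now apply Proposition 1 with $\mu_m=\lambda_m$, so that $\hat f_m=\theta_m$ for $m\ge1$ and $\hat f_0=0$. At the sample points, (D.1) differs from $G_t$ by

$$\frac\omega p\Big(\sum_{m>\ell}\lambda_m\Phi_m\Phi_m^*\Big)(\xi\circ\mathbf Xt)-\frac\omega p(y-\epsilon\xi-\theta_0\mathbf 1)\circ\mathbf Xt .$$

This vector has norm $O_\prec(\sqrt n/p)$, uniformly in $t$. By Lemma 1(a), the empirical and population norms of $G_t$ agree up to a factor $1+O_\prec(\sqrt\nu)$. The ratios $\tilde\gamma_m/\gamma_m$ have the same form. Hence, for every non-integer $a>1$ and uniformly over unit $t$,

$$\sqrt{t^\top\hat Mt}=(1+O_\prec(\sqrt\nu))\Big(\sum_{m=1}^{\ell+1}\gamma_m^2\big\|\partial_t(f_m+T_m[e])\big\|^2\Big)^{1/2}+O_\prec\Big(\frac\nu{\sqrt p}+\sqrt{\frac{\nu p}n}\Big).\tag{D.3}$$

The polynomials $f_m$ and $F_m(B^\top\cdot)$ agree on $\mathbb S$. Their gradients there differ by the radial vector $(x/p)(mF_m-\langle z,\nabla F_m\rangle)$. The coefficients of $F_m$ are bounded, because the moments of $Z$ are within $O(1/p)$ of the Gaussian ones. Therefore

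$$\|\partial_tf_m\|=(t^\top B\Gamma_mB^\top t)^{1/2}+O(1/p).\tag{D.4}$$

*Proof of Theorem 1.* By symmetry,

$$\Sigma:=\mathbb E[e^2XX^\top]=\sigma^2I+B\Lambda B^\top+O(1/p).$$

For unit $t$ and $s>0$, we have $\mathbb P(|\langle t,X\rangle|\le s)\le Cs$. Hence $t^\top\Sigma t\ge s^2(\sigma^2-C\sqrt s)$, and so $\Sigma\succeq cI$. Since $v\asymp\nu$, it follows that $\bar M\succeq c(\nu/p)I$.

Expand the sum in (D.3). Lemma 2(a) for $m\le2$ and Lemma 2(c) for $m\ge3$ give

$$\sum_m\gamma_m^2\|\partial_tT_m[e]\|^2=\frac vp\big(t^\top\Sigma t+O_\prec(p^{-1/2})\big)+O_\prec(p/n).$$

Apply Lemma 2(b) with the projection on the range of $\mathcal Df_m$. It shows that the cross terms are at most

$$O_\prec\big(\sqrt{p/n}\big)\Big(\sum_m\gamma_m^2\|\partial_tf_m\|^2\Big)^{1/2}.$$

Combining these estimates with (D.4), we get

$$\sup_{|t|=1}\Big|\frac{t^\top\hat Mt}{t^\top\bar Mt}-1\Big|\prec\sqrt\nu+\frac p{\sqrt{n\nu}}.$$

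The last term is at most $p^{5/2}/n$ when $\ell=2$, and at most $p^{-1/2}$ when $\ell\ge3$. It is therefore polynomially small when $a>5/2$. ∎

*Proof of Corollary 1.* Put $s=v\sigma^2/p$. In case (a), $s\bar M^{-1}$ is the identity on $\operatorname{Span}(B)^\perp$ and is at most $(1-c')I$ on $\operatorname{Span}(B)$, for some $c'>0$. Theorem 1 gives $\|s\hat M^{-1}-s\bar M^{-1}\|\to0$. The Davis–Kahan theorem finishes the proof.

In case (b), $pv\to\infty$, so $(p/v)\hat M=\sigma^2I+B\Lambda B^\top+o_P(1)$. Apply the same theorem. ∎

## Appendix E. Proof of Theorem 2

The next lemma describes the linear and quadratic noise.

**Lemma 4.** *Let $e$ be a label with $\mathbb Ee^2\ge c$, orthogonal to all polynomials of degree at most one. Put*

$$g=\sum_je_jx_j,\qquad W=\sum_je_j(x_jx_j^\top-I).$$

*Then $|g|^2\asymp np$ and $|B^\top g|\prec\sqrt n$. If $e$ is also orthogonal to all quadratic polynomials, then*

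$$\|W\|^2\le Cnp,\qquad \|(I-BB^\top)W^2B\|\ge c'np .$$

*Proof.* Let $V_j$ be i.i.d. centered vectors with $\mathbb E|V|^4\le C(\mathbb E|V|^2)^2$ and $\|\operatorname{Cov}V\|=o(\mathbb E|V|^2)$. Chebyshev's inequality gives $|\sum_jV_j|^2=(1+o_P(1))\,n\,\mathbb E|V|^2$. This proves the claim on $|g|$, and the claim on $B^\top g$ is a second-moment bound.

Write $W$ in blocks according to $x=(z,w)$. The same arguments give

$$\|W_{zz}\|\prec\sqrt n,\qquad \|W_{wz}\|_F^2\asymp np,\qquad \|W_{ww}\|_F^2\asymp np^2 .$$

Up to $O_\prec(\sqrt n/p)$, we have $W_{ww}=\sum_je_j\varrho_j^2(u_ju_j^\top-\mathbb Euu^\top)$. Condition on the $(z_j,y_j)$. Bernstein's inequality on a $1/4$-net of the unit sphere then gives

$$\|W_{ww}\|\le C\Big(\sqrt{p\textstyle\sum_je_j^2}+p\max_j|e_j|\Big)\le C\sqrt{np}.$$

For the lower bound, let $c_j=e_jz_{j1}$ and $\zeta=\sum_jc_jw_j$. The first column of $(W^2)_{wz}$ is $W_{ww}\zeta+o_P(np)$.

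Replacing each $w_j$ by $s_jw_j$, with independent uniform signs $s_j$, preserves the joint law and leaves $W_{ww}$ unchanged. After this replacement,

$$|W_{ww}\zeta|^2=s^\top Ds,\qquad D_{ij}=c_ic_j\,w_i^\top W_{ww}^2w_j .$$

By (B.2), all eigenvalues of $\sum_jc_j^2w_jw_j^\top$ are of order $n$. Here $\mathbb Ec_1^2$ is bounded below by the argument that gave $\Sigma\succeq cI$. Thus $\operatorname{tr}D\asymp n^2p^2$ and $\|D\|\le Cn^2p$.

The variance of $s^\top Ds$ over the signs is at most $2\|D\|\operatorname{tr}D=o((\operatorname{tr}D)^2)$. Hence $|W_{ww}\zeta|\asymp np$. ∎

*Proof of Theorem 2.* Let $G$ be standard normal in $\mathbb R^d$, and put $\Gamma=\mathbb E[\nabla F(G)\nabla F(G)^\top]\succ0$. Comparing the moments of $Z$ and $G$ gives $\|f_m\|=O(1/p)$ for $m<k$, and $\Gamma_k\to\Gamma$. Also $f_m=0$ for $m>k$.

Gaussian integration by parts gives

$$\mathbb E[F(G)^2(GG^\top-I)]=2\Gamma+2\,\mathbb E[F\nabla^2F]=2\Gamma,\tag{E.1}$$

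because $F$ is orthogonal to polynomials of lower degree. So, if $\ell<k$, then $\Lambda\to2\Gamma$ and $\liminf\sigma^2>0$.

*(a)* By Lemma 2(a), the noise and additive error terms in (D.3) are $O_\prec(\sqrt{p/n}+\sqrt{\nu/p})$. There are three cases.

- If $\ell\ge k$, then $\hat M=B\Gamma B^\top+o_P(1)$.
- If $k\in\{2,3\}$ and $(2k+1)/3<a<k$, then $\ell=k-1$. The factor $\gamma_k\asymp n/p^k$ exceeds the noise by a power of $p$. So $\gamma_k^{-2}\hat M=B\Gamma B^\top+o_P(1)$.
- If $k\ge4$ and $5/2<a<k$, then Corollary 1(a) applies.

In each case $\hat B$ is consistent.

*(b)* Here $\ell\in\{1,2\}$ and $k>\ell$. Since $a<a_k$, the following terms in (D.3) are smaller than $\sqrt{p/n}$ by a power of $p$: every $\gamma_m\|\mathcal Df_m\|$, the term $\gamma_{\ell+1}\|\mathcal DT_{\ell+1}[e]\|$, and the additive error.

We have $\partial_tT_1[e]=\langle t,g\rangle/n$. If $\ell=1$, it follows that $n^2\hat M=gg^\top+o_P(np)$. By Lemma 4, the leading eigenvector is asymptotically orthogonal to $\operatorname{Span}(B)$.

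Suppose that $\ell=2$. The polynomial $\phi_2(x)$ is

$$x'\mapsto\frac{N_2}{p^2-p}\big(\langle x,x'\rangle^2-|x'|^2\big).$$

Hence $\|\partial_tT_2[e]\|=(1+O(1/p))|Wt|/n$, and

$$n^2\hat M=gg^\top+W^2+o_P(np).$$

Lemma 4 gives $\|(I-BB^\top)\hat MB\|\ge c\|\hat M\|$. On the other hand, $\hat B\hat B^\top$ commutes with $\hat M$, so

$$\|(I-BB^\top)\hat MB\|\le2\|\hat M\|\,\|\hat B\hat B^\top-BB^\top\|.\tag{E.2}$$

Thus $\hat B$ fails.

*(c)* For any $h=\sum_j\xi_j\kappa(\cdot,x_j)$, Lemma 1(b) gives

$$\operatorname{Var}h\ge\lambda_{\ell+1}^2\|\Phi_{\ell+1}^*\xi\|^2\ge cp^{-\ell-1}|\xi|^2 .$$

The degrees $m\ge k$ contribute $\xi^\top b$ to $\operatorname{Cov}(h,Y)$, where $b_j=\sum_{m\ge k}\lambda_mf_m(x_j)$ and $|b|\prec p^{-k}\sqrt n$. Since $\ell+1\le k$, the correlation is $O_\prec(1/p+\sqrt{n/p^k})$, uniformly in $\xi$. ∎

## Appendix F. Proof of Theorem 3

Apply the preceding notation and lemmas to the landmarks, with $r$ in place of $n$. Part (c) is then the uniform bound just proved.

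First replace the averages in (2) and (4) by expectations. The quadratic form in (4) has eigenvalues $\lambda_m(\lambda_m+\epsilon)$ for $m\ge1$. Up to a scalar factor, $\xi$ therefore solves the system of Proposition 1 with ridge zero and with

$$\mu_m=\frac{\lambda_m(\lambda_m+\epsilon)}{\lambda_{\ell+1}+\epsilon},\qquad \tilde Y=\sum_{m\ge k}\frac{\lambda_m}{\lambda_k}f_m(X)$$

as the eigenvalues and the response.

The hypotheses of the proposition hold. Indeed, $\mu_m\ge\lambda_m$ for $m\le\ell+1$, and $\mu_m\le\lambda_m$ for $m\ge\ell+1$. Hypercontractivity and $\lambda_m/\lambda_k\le(\omega/p)^{m-k}$ give $\tilde Y=f_k+O(1/p)$ in every $L^q$. So $\tilde Y$ is a label. It has no components of degree at most $\ell$.

For $m\le\ell$, the bound $\epsilon\le p^{-\ell-1}$ gives $\lambda_m/\mu_m=O(1/p)$, and hence $\|\hat f_m\|\prec1/p$. Also $\hat f_{\ell+1}=\theta_{\ell+1}$.

We now bound the remaining parts of (D.1). The components of its first term above degree $\ell$ have squared norm at most

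$$Cp^{-2}\lambda_{\ell+1}|\xi\circ\mathbf Xt|^2\prec p^{-2}.$$

For its second term, use hypercontractivity up to degree $\ell+1$ and $|\langle t,x\rangle|\le\sqrt p$ above it. This gives

$$\|\langle t,\cdot\rangle\hat f\|\le C\sum_{m\le\ell+1}\|\hat f_m\|+C\sqrt{p\lambda_{\ell+2}}\,|\xi|\prec1 .$$

Note that $1/p\le\sqrt{\nu r/p^{\ell+2}}$. So (C.1) and (D.2) yield, uniformly over unit $t$,

$$\|\langle t,\nabla\hat f\rangle\|=\tilde\gamma_{\ell+1}\Big(\big\|\partial_t\big(\mathbf 1\{\ell+1=k\}f_k+T_{\ell+1}[\tilde Y]\big)\big\|+O_\prec\big(\sqrt{\nu p^\ell/r}\big)\Big).\tag{F.1}$$

Suppose that $\ell\ge2$. The polynomial $F_k$ is orthogonal to lower-degree polynomials under the law of $Z$. The calculation in (E.1), with an $O(1/p)$ moment comparison, therefore gives

$$\mathbb E[\tilde Y^2XX^\top]=\|f_k\|^2I+2B\Gamma_kB^\top+O(1/p).$$

Lemma 2(c) evaluates the noise term of (F.1). By Lemma 2(b), the cross term has relative size $O_\prec(p^{-1/2})$. Use (D.4) for the signal, and divide by $\tilde\gamma_{\ell+1}^2(\ell+1)N_{\ell+1}/(rp)$. This gives the matrix in part (a). Consistency follows by inversion, as in Corollary 1(a).

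Suppose that $\ell=1$. Since $k\ge3$, the label $\tilde Y$ is orthogonal to all quadratic polynomials. By (F.1), the gradient matrix is proportional to $W^2+o_P(rp)$, where $W$ is formed from $\tilde Y$. Lemma 4 and (E.2) prove part (b).

It remains to restore the sample averages. The quadratic and linear terms of (4), and the matrices $\mathbb E[\nabla\kappa(X,x_i)\nabla\kappa(X,x_j)^\top]$, have polynomially many entries. Each is estimated with error $O_\prec(n^{-1/2}+r/n)$, where the second term accounts for the landmarks themselves. By a second-moment bound, the errors of the whole arrays are at most $p^{C}n^{-1/2}$, with $C$ depending only on $k$.

By Lemma 1(b), the population quadratic form has smallest eigenvalue at least $cp^{-\ell-1}$. All normalizations above are bounded by powers of $p$ depending only on $k$. For a sufficiently large $C_k$, the condition $n\ge p^{C_k}$ therefore makes the perturbation of the normalized gradient matrix $o_P(1)$. ∎
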